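\documentclass{article}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\title{Minimax Regret for Bayesian Optimization\\ with Derivative Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Bayesian optimization (BO) of a function of bounded reproducing kernel Hilbert space norm on $[0,1]^d$, when each query returns noisy derivatives up to order $r$. Such feedback is widely used, but its effect on the worst-case regret has remained unknown. We treat the derivatives as the tasks of a multi-task kernel and use the posterior covariance of vector-valued kernel regression to plan the queries. For the Mat\'ern kernel of smoothness $\nu>r\ge1$, we prove that the minimax regret over $T$ rounds is $T^{(1+p)/(2+p)}$ up to a factor of at most $\sqrt{\log T}$, where
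$p=\max\{(d-2r)/\nu,\ d/(\nu+d/2+2r)\}$.
In every dimension this is polynomially below the optimal rate from values alone, which corresponds to $p=d/\nu$. We also find the rate when only derivatives are observed. Finally, we show that derivatives save at most a factor $\sqrt{\log T}$ for the squared exponential kernel, and that upper confidence bound rules with valid polylogarithmic radii miss the Mat\'ern rate polynomially when the kernel is smooth enough.
\end{abstract}

\section{Introduction}

Bayesian optimization searches for the global maximum of an expensive function from a sequence of noisy measurements. Often a measurement carries more than a function value. Adjoint solvers return sensitivities along with a simulation, and automatic differentiation returns gradients of a validation loss along with the loss. Gaussian process (GP) models absorb such data naturally \citep{solak}, and BO methods that use them perform well in experiments \citep{ahmed,wu}. \citet{shekhar} posed the question of how much gradients can reduce the regret, and studied it for functions drawn from a GP.

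In the standard frequentist model \citep{srinivas}, the objective is instead an arbitrary element of a ball in a reproducing kernel Hilbert space (RKHS). With values alone, the minimax regret for the Mat\'ern kernel is $\tilde\Theta(T^{(\nu+d)/(2\nu+d)})$ \citep{scarlett,vakili,li}. To our knowledge, no better exponent has been proved for this class when derivatives are also observed.

Our starting point is the idea of \citet{cg} to analyze BO with several related outputs through a single vector-valued kernel regression, with confidence widths given by the posterior covariance of a \emph{multi-task kernel}. They develop it for multi-objective optimization. A function and its derivatives also form a family of related tasks. However, regret bounds that increase with the information gain cannot show the benefit of these tasks, because extra outputs can only raise the information gain. We therefore keep the regression and study its posterior covariance directly. Our contributions are as follows.
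\begin{itemize}
\item We determine the minimax regret for Mat\'ern kernels, up to a factor of at most $\sqrt{\log T}$, for every dimension $d$, order $r\ge1$ and smoothness $\nu>r$. Derivatives either remove $2r$ dimensions or add $2r+d/2$ degrees of smoothness, whichever helps less.
\item We do the same when function values are withheld. Gradients alone have a smaller regret exponent than values alone exactly when $d>\nu$.
\item For the squared exponential kernel we show that the minimax regret is, up to constants, between $\sqrt{T(\log T/\log\log T)^d}$ and $\sqrt{\log T}$ times that quantity, for every fixed $r$.
\item We prove a polynomially larger lower bound, for smooth enough Mat\'ern kernels, against algorithms that quickly abandon suboptimal points.
\end{itemize}

\textbf{Related work.} \citet{shekhar} obtain polylogarithmic regret with a first-order oracle under a GP prior and additional prior knowledge. Our lower bounds exclude such a guarantee uniformly over an RKHS ball. \citet{klk20,klk23} kernelize information-directed sampling for linear partial monitoring, with gradient observations as an application. \citet{wangjones} extend the analysis of \citet{cg} to general linear measurements. The bounds in these works increase with the information gain. \citet{iwazaki} and \citet{ma} give recent lower bounds for value feedback.

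Several of our tools are borrowed. The gap-weighted design is a kernel version of the one in \citet{wagenmaker}; see also \citet{camilleri}. Turning an algorithm's own queries into a lower bound is in the spirit of \citet{foster}. The failure of optimism in structured bandits \citep{end} and the $T^{2/3}$ rate in partial monitoring \citep{bartok} are known phenomena. Studying the level sets of a smooth function through local polynomials is a method of \citet{yomdin}, applied to Sobolev functions by \citet{buhovsky}. The main new step here is Lemma~\ref{lem:matern}, which finds the exact order of the design cost by integrating derivatives along a hierarchy of paths that stay near the top of the function.

\section{Problem statement}

Let $\cX=[0,1]^d$. For a function $h$ and a set $\cA$ of $n$ multi-indices, write $Jh(x)=(\partial^\alpha h(x))_{\alpha\in\cA}\in\R^n$. We consider \emph{full feedback}, $\cA=\{\alpha:|\alpha|\le r\}$, and \emph{value-free feedback}, $\cA=\{\alpha:1\le|\alpha|\le r\}$. In round $t$ the learner picks $x_t\in\cX$, possibly at random, and receives
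\[
y_t=Jf(x_t)+\xi_t .
\]
The noise is $\sigma$-sub-Gaussian: $\E[e^{\inner{a}{\xi_t}}\mid\mathcal F_{t-1}]\le e^{\sigma^2|a|^2/2}$ for all $a\in\R^n$. Here $|\cdot|$ is the Euclidean norm, and $\mathcal F_{t-1}$ contains the past outputs and all of the learner's choices up to and including $x_t$.

\paragraph{Performance metric} The \emph{gap} of a function $g$ at $x$ is $\Delta_g(x)=\max_\cX g-g(x)$. For a known horizon $T$, the worst-case cumulative regret of an algorithm is
\[
R(T)=\sup_{\norm f\le1}\ \E\sum_{t=1}^T\Delta_f(x_t).
\]
The minimax regret $R^\star(T)$ is the infimum of $R(T)$ over algorithms under independent $N(0,\sigma^2I_n)$ noise, $\sigma>0$. Our upper bounds hold for all $\sigma$-sub-Gaussian noise.

\paragraph{Regularity assumptions} The norm $\norm\cdot$ is that of the RKHS $\cH$ of a known kernel $k$ on $\R^d$ with $k(x,x)=1$. Any other known bound on $\norm f$ reduces to $1$ by rescaling. Gaps of functions in the unit ball are at most $2$. The outputs have the multi-task kernel
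\[
\Gamma(x,x')=\big[\partial_x^\alpha\partial_{x'}^\beta k(x,x')\big]_{\alpha,\beta\in\cA}=\Phi(x)^\top\Phi(x'),
\]
where $\Phi(x):\R^n\to\cH$ is the adjoint of $h\mapsto Jh(x)$. We assume that $\Gamma$ is continuous and that $\Gamma(x,x)$ has operator norm at most $\kappa$. We also assume that the unit ball of $\cH$ is uniformly Lipschitz. There is then a grid $\cN\subset\cX$ of $O(T^d)$ points such that every $x\in\cX$ has a neighbour $x'\in\cN$ with
\begin{equation}\label{eq:net}
|h(x)-h(x')|\le\norm h/T\qquad\text{for all }h\in\cH .
\end{equation}
The symbols $c,C,\lesssim,\asymp$ denote or hide positive constants that depend only on $k,d,r,\sigma$.

\paragraph{Examples of kernels} For the \emph{Mat\'ern} kernel of smoothness $\nu$, the space $\cH$ is the Sobolev space $H^s(\R^d)$ with an equivalent norm, where
\[
s=\nu+d/2
\]
\citep[Chapter 10]{wendland}. The assumptions hold if $\nu>r\ge1$. For the \emph{squared exponential} (SE) kernel $k(x,x')=E(x-x')$, with $E(x)=e^{-|x|^2/(2l^2)}$, they hold for every $r\ge0$. In this case $\cH$ consists of the functions
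\begin{equation}\label{eq:se}
h(x)=E(x)\sum_\alpha a_\alpha x^\alpha\quad\text{with}\quad\norm h^2=\sum_\alpha\alpha!\,l^{2|\alpha|}a_\alpha^2<\infty
\end{equation}
\citep{steinwart}.

\section{Our approach}

There are two ways to compare two high points of $f$. One can measure the values at both, or integrate derivatives along a path between them. The second way is more accurate when the path is short, but it incurs regret when the path crosses a valley. Our algorithm leaves this choice to an experimental design problem built from the multi-task posterior covariance.

\subsection{Vector-valued regression and certificates}

As in \citet{micchelli} and \citet{cg}, given data $(x_i,y_i)_{i\le t}$ we use the estimate
\begin{equation}\label{eq:krr}
\hat f=\mathop{\mathrm{argmin}}_{h\in\cH}\ \sum_{i=1}^t|y_i-Jh(x_i)|^2+\eta\norm h^2 .
\end{equation}
Let $G_t=[\Gamma(x_i,x_j)]_{i,j\le t}$, let $Y_t$ stack the outputs, and let $v_t(x)$ stack the vectors $J[k(x,\cdot)](x_i)$. The estimate and the posterior covariance of the objective are
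\begin{align*}
\hat f(x)&=v_t(x)^\top(G_t+\eta I)^{-1}Y_t,\\
k_t(x,x')&=k(x,x')-v_t(x)^\top(G_t+\eta I)^{-1}v_t(x').
\end{align*}
A \emph{design} is a finite positive measure $\mu$ on $\cX$. Its norm and its \emph{width} are
\[
\norm h_\mu^2=\norm h^2+\int|Jh|^2d\mu,\qquad W_\mu(x,x')=\sup_{\norm h_\mu\le1}|h(x)-h(x')| .
\]
If $\mu$ puts mass $1/\eta$ on each $x_i$, then $W_\mu(x,x')^2=k_t(x,x)-2k_t(x,x')+k_t(x',x')$. This is the posterior variance of $f(x)-f(x')$.

Let $g\in\cH$ have a maximizer $x_g$ on $\cX$. We call $\mu$ an \emph{$\eps$-certificate} for $(g,x_g)$ if
\[
W_\mu(x,x_g)\le\Delta_g(x)+\eps\qquad\text{for all }x\in\cX .
\]
Its \emph{cost} is $\int(\Delta_g+\eps)\,d\mu$. The worst-case cost is
\[
\cC(\eps)=\sup_{\norm g\le1,\ x_g}\ \inf\Big\{\int(\Delta_g+\eps)\,d\mu:\ \mu\text{ is an $\eps$-certificate for }(g,x_g)\Big\}.
\]

\subsection{Algorithm: Derivative kernelized bandits (D-KB)}

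D-KB (Algorithm~\ref{alg}) keeps a model $g_m$ of $f$ and halves its target accuracy in each phase. It samples from a cheap certificate for a scaled copy of the model. Before each query with a large estimated gap, it plays the model's maximizer often enough to keep the average regret small. A \emph{Poisson sample} with intensity $\mu$ consists of a Poisson number of independent draws from $\mu/\mu(\cX)$, the mean number being $\mu(\cX)$. The parameters are
\[
A=(1+\sigma)\sqrt{8(1+\kappa)},\qquad K=100A,\qquad L=\lceil8\log(3T^2|\cN|)\rceil .
\]

\begin{algorithm}[ht]
\caption{Derivative kernelized bandits (D-KB), stopped after $T$ queries}\label{alg}
\begin{algorithmic}
\STATE Set $g_0=0$ and $M_T=\lfloor\log_2T\rfloor+1$
\FOR{phase $m=0,1,\dots,M_T-1$}
\STATE Set $\eps_m=2^{-m}$ and $b_m=\Delta_{g_m}/K+\eps_m$, and let $z_m$ maximize $g_m$ on $\cX$
\STATE Find an $\eps_m$-certificate $\mu_m$ for $(g_m/K,z_m)$ with cost within $\eps_m$ of the infimum
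\STATE Draw a Poisson sample $\cD_m$ with intensity $L\mu_m$
\FOR{each $x\in\cD_m$}
\STATE Query $z_m$ for $\lfloor b_m(x)/\eps_m\rfloor$ rounds, then query $x$ once
\ENDFOR
\STATE Compute $\hat f_m$ by (\ref{eq:krr}) with $\eta=L$, using only the outputs at $\cD_m$
\STATE Choose $g_{m+1}$ in the unit ball such that, for all $x\in\cN$,
\[
|(g_{m+1}-\hat f_m)(x)-(g_{m+1}-\hat f_m)(z_m)|\le2A\,b_m(x)
\]
\STATE If there is no such function, set $g_{m+1}=0$
\ENDFOR
\STATE Query a maximizer of $g_{M_T}$ in all remaining rounds
\end{algorithmic}
\end{algorithm}

\paragraph{Computational complexity} We have $W_\mu(x,x')^2=\sup_h\{2(h(x)-h(x'))-\norm h_\mu^2\}$, which is convex in $\mu$. Finding a certificate is therefore a convex program over measures, and choosing $g_{m+1}$ is a convex feasibility problem. We assume oracles for these steps and for maximizing $g_m$. Our guarantees concern regret and not running time.

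\section{Theoretical results}

The first result shows that a sampled design is as accurate as its width predicts. All proofs are in the appendix.

\begin{theorem}[Concentration under a sampled design]\label{thm:conc}
Let $\norm f\le1$. Fix a design $\mu$, points $x,x'\in\cX$ and an integer $L\ge1$. Compute $\hat f$ with $\eta=L$ from the outputs at a Poisson sample with intensity $L\mu$. Then, with probability at least $1-3e^{-L/8}$,
\[
|(\hat f-f)(x)-(\hat f-f)(x')|\le A\,W_\mu(x,x').
\]
\end{theorem}

This is a counterpart of Theorem 1 of \citet{cg} for queries that are drawn before their outputs are seen. That restriction removes the log-determinant from the radius.

\subsection{Regret bounds}

The certificate cost controls the regret from both sides.

\begin{theorem}[Regret and certificate cost]\label{thm:regret}
Suppose that $\cC$ is finite on $(0,1]$.
\begin{enumerate}
\item[(a)] For every integer $0\le M\le M_T$, D-KB satisfies
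\[
R(T)\le2+3KT2^{-M}+6KL\Big(2+\sum_{m=0}^{M-1}\cC(2^{-m})\Big).
\]
\item[(b)] If $\cC(\eps)>2T\eps/\sigma^2$, then $R^\star(T)\ge T\eps/20$.
\end{enumerate}
\end{theorem}

It remains to compute $\cC$, which is a deterministic problem.

\begin{lemma}[Certificate cost for Mat\'ern kernels]\label{lem:matern}
Let $k$ be a Mat\'ern kernel with $\nu>r\ge1$, and put
\begin{equation}\label{eq:p}
p=\begin{cases}
\max\Big\{\dfrac{d-2r}{\nu},\ \dfrac{d}{\nu+d/2+2r}\Big\}&\text{for full feedback},\\[3mm]
\max\Big\{\dfrac{d-2r}{\nu},\ 1\Big\}&\text{for value-free feedback}.
\end{cases}
\end{equation}
Then $\cC(\eps)\lesssim\eps^{-1-p}$ for all $\eps\in(0,1]$, and $\cC(\eps)\gtrsim\eps^{-1-p}$ for all small enough $\eps$.
\end{lemma}

\begin{theorem}[Minimax regret for Mat\'ern kernels]\label{thm:matern}
In the setting of Lemma~\ref{lem:matern}, for all large enough $T$,
\[
c\,T^{\frac{1+p}{2+p}}\ \le\ R^\star(T)\ \le\ C\,T^{\frac{1+p}{2+p}}(\log T)^{\frac1{2+p}},
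\]
and D-KB achieves the upper bound.
\end{theorem}

The two terms for full feedback come from different hard instances. The first is a narrow bump hidden in a flat function. The slopes of the bump are easier to detect than its height, which saves $2r$ dimensions. The second is a field of nearly equal peaks. Derivatives reveal which peak is highest only in the valleys, where queries are costly. The first term is the larger one exactly when $(d-2r)(d+4r)>4r\nu$. Both are smaller than the value-only parameter $d/\nu$. Table~\ref{tab} gives examples.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
Feedback&$d=1$&$d=2$&$d=3$&$d=4$&$d=10$\\
\midrule
Value (previously known)&0.583&0.643&0.688&0.722&0.833\\
Value and gradient&0.545&0.577&0.600&0.643&0.808\\
Value, gradient and Hessian&0.533&0.559&0.579&0.595&0.773\\
Gradient only&0.667&0.667&0.667&0.667&0.808\\
\bottomrule
\end{tabular}
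\caption{Exponent of $T$ in the minimax regret for the Mat\'ern-$5/2$ kernel.}\label{tab}
\end{table}

The SE kernel behaves differently. Its unit ball contains fields of peaks whose valleys are too deep to be worth visiting.

\begin{theorem}[Minimax regret for the SE kernel]\label{thm:se}
Let $k$ be the SE kernel, with full feedback of any fixed order $r\ge0$. Put $N(u)=\log u/\log\log u$. Then $\cC(\eps)\asymp N(1/\eps)^d/\eps$ for small $\eps$. For all large enough $T$,
\[
c\sqrt{T\,N(T)^d}\ \le\ R^\star(T)\ \le\ C\sqrt{T\,N(T)^d\log T},
\]
and D-KB achieves the upper bound.
\end{theorem}

D-KB may keep querying points that it knows to be suboptimal. Our last result shows that avoiding such queries has a price.

\begin{theorem}[The price of abandoning suboptimal points]\label{thm:ucb}
Let $k$ be a Mat\'ern kernel with $\nu>r\ge1$, with full feedback and Gaussian noise. Suppose that an algorithm satisfies, for some $B\ge1$, all $\delta\in(0,1]$ and all $\norm f\le1$,
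\begin{equation}\label{eq:count}
\E\,|\{t\le T:\Delta_f(x_t)\ge\delta\}|\le B\,\delta^{-2-d/\nu}.
\end{equation}
Then
\[
R(T)\ge c\,B^{-1/2}\,T^{\frac{1+q}{2+q}},\qquad\text{where }q=\frac{d}{\nu+d/2+r+d^2/(4\nu)} .
\]
\end{theorem}

For every $d$ and $r$ we have $q>p$ once $\nu$ is large enough. This already holds for $\nu=5/2$, $r=1$ and $d\le3$.

\begin{remark}
Consider an upper confidence bound rule with fixed $\eta$ whose intervals, of radius $\beta\,k_{t-1}(x,x)^{1/2}$, all hold with probability at least $1-1/T$. On that event $\Delta_f(x_t)\le2\beta\,k_{t-1}(x_t,x_t)^{1/2}$. Discarding data only increases the posterior variance. So, as in \citet{cai}, the number $m$ of rounds with gap at least $\delta$ satisfies $m\delta^2\lesssim\beta^2\gamma_m$. Here $\gamma_m=\tilde O(m^{d/(2\nu+d)})$ is the value-only maximum information gain \citep{vakili}. If $\beta$ is polylogarithmic in $T$, then (\ref{eq:count}) holds with a polylogarithmic $B$. Such a rule is therefore polynomially suboptimal whenever $q>p$.
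\end{remark}

\section{Concluding remarks}

Viewing derivatives as tasks has allowed us to determine, up to a factor $\sqrt{\log T}$, how much they reduce the worst-case regret for the two standard kernel families. The reduction is polynomial for Mat\'ern kernels and at most logarithmic for the SE kernel. We have not removed the remaining logarithmic factor or tracked how the constants depend on $d$. The rate when only some partial derivatives are available also remains open. Theorem~\ref{thm:regret} applies to that case, but our path construction does not.

\newpage
\appendix
\begin{center}\huge Appendix\end{center}

\section{Concentration under a sampled design (Proof of Theorem~\ref{thm:conc})}

Put $u=k(x,\cdot)-k(x',\cdot)$ and $V_\mu=\int\Phi(z)\Phi(z)^\top d\mu(z)$, and omit the arguments of $W$. Since $\norm h_\mu^2=\inner h{(I+V_\mu)h}$, we have $W_\mu^2=\inner u{(I+V_\mu)^{-1}u}$. With $v=(I+V_\mu)^{-1}u$, this reads
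\[
W_\mu^2=\norm v^2+\int|Jv|^2d\mu .
\]

\paragraph{Sampling preserves the width} Let $\cD$ be a Poisson sample with intensity $\mu$, identified with its counting measure. Put $\rho=v-(V_\cD-V_\mu)v$. Then $u=\rho+\sum_{z\in\cD}\Phi(z)Jv(z)$, so the Cauchy--Schwarz inequality gives
\[
W_\cD^2\le\norm\rho^2+\sum_{z\in\cD}|Jv(z)|^2 .
\]
By the mean and variance formulas for Poisson sums,
\[
\E\norm\rho^2=\norm v^2+\int\norm{\Phi(z)Jv(z)}^2d\mu(z)\le\norm v^2+\kappa\int|Jv|^2d\mu .
\]
Hence $\E W_\cD^2\le(1+\kappa)W_\mu^2$. By Markov's inequality, $W_\cD^2\le4(1+\kappa)W_\mu^2$ with probability at least $3/4$.

A sample with intensity $L\mu$ is the union of $L$ independent samples $\cD^1,\dots,\cD^L$ with intensity $\mu$. By Hoeffding's inequality, at least half of them satisfy the last bound, except with probability $e^{-L/8}$. In that case the design $\hat\mu=L^{-1}\sum_i\cD^i$ satisfies, for all $h$,
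\[
\inner uh^2\le8(1+\kappa)W_\mu^2\cdot\frac1L\sum_{i=1}^L\norm h_{\cD^i}^2=8(1+\kappa)W_\mu^2\,\norm h_{\hat\mu}^2 .
\]
That is, $W_{\hat\mu}\le\sqrt{8(1+\kappa)}\,W_\mu$.

\paragraph{Error of the regression} The normal equations of (\ref{eq:krr}) give
\[
\hat f-f=(I+V_{\hat\mu})^{-1}\Big(\frac1L\sum_i\Phi(x_i)\xi_i-f\Big).
\]
Put $\hat v=(I+V_{\hat\mu})^{-1}u$. Then $\inner u{\hat f-f}=L^{-1}\sum_i\inner{J\hat v(x_i)}{\xi_i}-\inner{\hat v}f$. The last term is at most $\norm{\hat v}\le W_{\hat\mu}$ in absolute value. Given the sample, the sum is sub-Gaussian with variance proxy $\sigma^2L^{-1}\int|J\hat v|^2d\hat\mu\le\sigma^2W_{\hat\mu}^2/L$. It therefore exceeds $\sigma W_{\hat\mu}$ in absolute value with probability at most $2e^{-L/2}$. A union bound finishes the proof. \qed

\section{Regret and certificate cost (Proof of Theorem~\ref{thm:regret})}

\subsection{Regret bound for D-KB}

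For the analysis, let all phases run to completion, and count only the regret of the first $T$ rounds. Regard the final rounds as phase $M_T$, with $\eps_{M_T}=2^{-M_T}$. Let $\mathcal E$ be the event that
\[
|(\hat f_m-f)(x)-(\hat f_m-f)(z_m)|\le A\,b_m(x)\qquad\text{for all }m<M_T,\ x\in\cN .
\]
The certificate property says that $W_{\mu_m}(x,z_m)\le b_m(x)$. Applying Theorem~\ref{thm:conc} conditionally on the earlier phases shows that $\mathcal E$ fails with probability at most $3M_T|\cN|e^{-L/8}\le1/T$. On $\mathcal E$, the function $f$ satisfies the constraints on $g_{m+1}$ strictly.\footnote{So $g_{m+1}$ may be taken from a fixed countable dense subset of the unit ball. This makes all choices in the algorithm measurable.}

\begin{lemma}[The model tracks the gaps]\label{lem:track}
On $\mathcal E$, for every $m\le M_T$,
\[
\Delta_{g_m}\le2\Delta_f+K\eps_m\qquad\text{and}\qquad\Delta_f\le2\Delta_{g_m}+K\eps_m .
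\]
\end{lemma}
\begin{proof}
For $m=0$ we have $\Delta_{g_0}=0$ and $\Delta_f\le2\le K$. Assume the claim for some $m<M_T$, and put $h=g_{m+1}-f$. On $\cN$ we have $|h(x)-h(z_m)|\le3A\,b_m(x)$. Now use (\ref{eq:net}), $\norm h\le2$ and $1/T\le\eps_m\le b_m$. For all $x\in\cX$,
\[
|h(x)-h(z_m)|\le3A\,b_m(x)+\frac{3A}{KT}+\frac2T\le5A\,b_m(x)=\frac{\Delta_{g_m}(x)+K\eps_m}{20}.
\]
By the induction hypothesis, $\tilde g=g_{m+1}-h(z_m)$ thus satisfies $|\tilde g-f|\le(\Delta_f+K\eps_m)/10$. It follows that $|\max\tilde g-\max f|\le K\eps_m/10$, and so
\[
|\Delta_{g_{m+1}}-\Delta_f|\le\Delta_f/10+2K\eps_{m+1}/5 .
\]
This implies both inequalities for $m+1$.
\end{proof}

In phase $m$, a point $x\in\cD_m$ produces a block of $\ell$ rounds, where $b_m(x)/\eps_m\le\ell\le2b_m(x)/\eps_m$. On $\mathcal E$, Lemma~\ref{lem:track} bounds the regret of each query at a maximizer of $g_m$ by $K\eps_m$. It bounds the regret of the last query of the block by $2Kb_m(x)\le2K\eps_m\ell$. Hence the first $t$ rounds of phase $m$ have regret at most $3K\eps_mt$, for every $t$.

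The phases $m\ge M$ therefore contribute at most $3KT2^{-M}$ in total. A phase $m<M$ has expected length at most
\[
\frac{2L}{\eps_m}\,\E\int b_m\,d\mu_m\le\frac{2L}{\eps_m}\big(\cC(\eps_m)+\eps_m\big),
\]
so it contributes at most $6KL(\cC(\eps_m)+\eps_m)$ in expectation. The complement of $\mathcal E$ contributes at most $2$. Summing proves part (a).

\subsection{Every good algorithm yields a certificate}

Part (b) follows at once from the next lemma.

\begin{lemma}\label{lem:occ}
Let the noise be Gaussian, and let an algorithm have $R(T)\le T\eps/20$. Let $\norm g\le1$, and let $\mu_0(S)$ be the expected number of queries in $S$ when $f=g/2$. Then, for every maximizer $x_g$, the design $\mu=\mu_0/\sigma^2$ is an $\eps$-certificate for $(g,x_g)$ of cost at most $2T\eps/\sigma^2$.
\end{lemma}
\begin{proof}
The cost bound holds because $\mu_0(\cX)=T$ and $\int\Delta_g\,d\mu_0\le2R(T)$.

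Let $\norm h_\mu\le1$, and let $\hat x$ be the query of a uniformly random round. Let $P_0$ and $P_\pm$ be the laws of the run and of $\hat x$ under $g/2$ and $(g\pm h)/2$. All three functions lie in the unit ball. By the chain rule,
\[
\mathrm{KL}(P_0\,\|\,P_\pm)=\frac1{8\sigma^2}\int|Jh|^2d\mu_0\le\frac18 .
\]
By Pinsker's inequality, both total variation distances are at most $1/4$. The regret bound and Markov's inequality give $P_\pm(\Delta_{g\pm h}(\hat x)>\eps/2)\le1/5$. Since $2(1/4+1/5)<1$, some point $z$ has both $\Delta_{g+h}(z)\le\eps/2$ and $\Delta_{g-h}(z)\le\eps/2$. Hence, for every $x$,
\[
|h(x)-h(z)|\le g(z)-g(x)+\eps/2\le\Delta_g(x)+\eps/2 .
\]
Applying this to $x$ and to $x_g$ gives $|h(x)-h(x_g)|\le\Delta_g(x)+\eps$.
\end{proof}

\section{Certificate cost for Mat\'ern kernels (Proof of Lemma~\ref{lem:matern})}

\subsection{Preliminaries}

For any kernel, it is enough to treat one level set $Z_\delta=\{x\in\cX:\Delta_g(x)\le\delta\}$ at a time.

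\begin{lemma}[Reduction to level sets]\label{lem:levels}
Let $\norm g\le1$ and $\eps\le1$. Suppose that for each $\delta\in\{\eps,2\eps,4\eps,\dots\}\cap(0,4)$, a design $\mu_\delta$ satisfies $W_{\mu_\delta}(x,x_g)\le\delta/2$ on $Z_\delta$. Then $\sum_\delta\mu_\delta$ is an $\eps$-certificate of cost at most $\sum_\delta\int(\Delta_g+\delta)\,d\mu_\delta$.
\end{lemma}
\begin{proof}
Given $x$, take the least listed $\delta\ge\Delta_g(x)$. It exists because $\Delta_g\le2$, and it satisfies $\delta/2\le\Delta_g(x)+\eps$. Adding mass to a design cannot increase its width. The cost bound holds because $\eps\le\delta$.
\end{proof}

Let $\mathcal P$ be the space of polynomials on $\R^d$ of degree less than $s$, and let $D=\dim\mathcal P$. The \emph{cubes of level $j$} are the closed dyadic subcubes of $\cX$ of side $w_j=2^{-j}$. We use three standard facts.

\paragraph{(F1) Local approximation} For a cube $Q$ of side $w$,
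\[
e_Q(h):=\min_{P\in\mathcal P}\max_Q|h-P|\le Cw^{\nu}|h|_{H^s(Q)},
\]
where $|\cdot|_{H^s(Q)}$ is the top-order Sobolev or Sobolev--Slobodeckij seminorm. This is the Bramble--Hilbert lemma, valid also for fractional $s$ \citep{dupont}, combined with the Sobolev embedding on the unit cube and scaling. The squared seminorms of non-overlapping cubes sum to at most $C\norm h^2$. Together with the Cauchy--Schwarz inequality, this gives for the cubes of level $j$
\begin{equation}\label{eq:approx}
\max_Qe_Q(h)\le Cw_j^\nu\norm h,\qquad\sum_Qe_Q(h)\le Cw_j^{\nu-d/2}\norm h=Cw_j^{s-d}\norm h .
\end{equation}

\paragraph{(F2) Polynomial level sets} There is a constant $N_0$, depending only on $d$ and $s$, with the following property. For any cube $Q$ of side $w$ and any $P\in\mathcal P$, the set $\{x\in Q:P(x)\le0\}$ has at most $N_0$ connected components. Moreover, any two points of one component are joined within it by a path of length at most $N_0w$ \citep[Chapter 4]{yomdin}.

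\paragraph{(F3) Interpolation nodes} Every nonempty compact set $Y\subset\R^d$ contains at most $D$ points $z_i$ such that $\max_Y|P|\le\sum_i|P(z_i)|$ for all $P\in\mathcal P$. Indeed, take a basis of $\mathcal P|_Y$, choose points that maximize the absolute determinant of its evaluation matrix, and apply Cramer's rule. This is the barycentric spanner of \citet{ak}.

\subsection{Upper bound}

Fix $\norm g\le1$, a maximizer $x_g$ and $\delta\in(0,4)$, and write $Z=Z_\delta$. We construct a design $\mu_\delta$ as in Lemma~\ref{lem:levels} with $\int(\Delta_g+\delta)\,d\mu_\delta\lesssim\delta^{-1-p}$. Summing over $\delta$ then gives $\cC(\eps)\lesssim\eps^{-1-p}$.

For $h\in\cH$, put $\bar h=h$ under full feedback and $\bar h=h-h(x_g)$ under value-free feedback. In both cases it is enough to ensure that
\begin{equation}\label{eq:goal}
\max_Z|\bar h|\le\frac\delta4\norm h_{\mu_\delta}\qquad\text{for all }h\in\cH .
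\end{equation}

\paragraph{Step 1: Reduction to finitely many points} Let $j_1$ be the first level with $w_{j_1}^\nu\le c_0\delta$, where $c_0\in(0,1]$ is a small constant. For each cube $Q$ of level $j_1$ that meets $Z$, choose \emph{nodes} in $Z\cap Q$ by (F3). Comparing $\bar h$ with its best polynomial approximation on $Q$ gives
\[
\max_{Z\cap Q}|\bar h|\le D\max_{\text{nodes }z}|\bar h(z)|+(D+1)\,e_Q(h).
\]
By (\ref{eq:approx}), if $c_0$ is small enough, then
\begin{equation}\label{eq:nodes}
\max_Z|\bar h|\le D\max_{\text{nodes }z}|\bar h(z)|+\frac\delta8\norm h .
\end{equation}

\paragraph{Step 2: A hierarchy of paths} Under full feedback, let $j_0$ be the first level with $w_{j_0}^{s+2r}\le\delta$. Under value-free feedback, let $j_0=0$. In both cases $j_0\le j_1$.

For each cube $Q$ of level $j\in[j_0,j_1]$, let $e_Q=e_Q(g)$ and choose $P_Q\in\mathcal P$ with $|\Delta_g-P_Q|\le e_Q$ on $Q$. The set $S_Q=\{x\in Q:P_Q(x)\le\delta+e_Q\}$ satisfies
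\begin{equation}\label{eq:SQ}
Z\cap Q\subseteq S_Q,\qquad\Delta_g\le\delta+2e_Q\ \text{ on }S_Q .
\end{equation}
In each component of $S_Q$ that meets $Z$, pick one point of $Z$ and call it an \emph{anchor} of $Q$. There is one exception. Under value-free feedback and for $Q=\cX$, we take $P_Q=0$ and $e_Q=2$, so that $S_Q=\cX$, and we take $x_g$ as the only anchor.

The \emph{entries} of $Q$ are its nodes if $j=j_1$, and the anchors of its $2^d$ children otherwise. Every entry lies in $Z\cap Q$, and hence in a component of $S_Q$ that has an anchor. By (F2), we can join that anchor to the entry by a path $\gamma:[0,1]\to S_Q$ of constant speed at most $N_0w_j$. Each cube has at most $\max\{D,2^dN_0\}$ such paths.

For $j_0\le j\le j_1$, define a measure $\pi_j$ by
\[
\int\phi\,d\pi_j=w_j^{2r}\sum_{\gamma\text{ of level }j}\int_0^1\phi(\gamma(t))\,dt .
\]
Let $\pi_*$ be the sum of unit masses at the anchors of the cubes of level $j_0$. Let the index $i$ range over $\{*,j_0,\dots,j_1\}$. By (\ref{eq:approx}) and (\ref{eq:SQ}),
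\begin{equation}\label{eq:ci}
\int(\Delta_g+\delta)\,d\pi_i\le C\lambda_i,\qquad\text{where }\lambda_*=\delta w_{j_0}^{-d},\quad\lambda_j=w_j^{2r-d}(\delta+w_j^s).
\end{equation}
The exceptional cube also obeys this bound, since $\lambda_0\ge1$.

\paragraph{Step 3: Transporting Taylor polynomials} Fix a node $z$, and define
\[
\cT(y)=\sum_{|\alpha|\le r-1}\frac{\partial^\alpha\bar h(y)}{\alpha!}(z-y)^\alpha .
\]
Then $\cT(z)=\bar h(z)$. When we differentiate in $y$, the terms of lower order cancel and leave
\[
\nabla\cT(y)=\sum_{|\alpha|=r-1}\frac{(z-y)^\alpha}{\alpha!}\,\nabla\partial^\alpha h(y).
\]
So, if $\gamma$ is a path of a cube of level $j$ that contains $z$, then
\[
|\cT(\gamma(1))-\cT(\gamma(0))|\le Cw_j^r\int_0^1|Jh(\gamma(t))|\,dt\le C\Big(\int|Jh|^2d\pi_j\Big)^{1/2}.
\]
The node $z$ is joined to an anchor of its cube. That anchor is an entry of the parent cube, so it is joined to an anchor of the parent, and so on. This chain uses one path of each level, always in a cube that contains $z$. It ends at an anchor $y$ of level $j_0$.

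At that anchor, $|\cT(y)|\le C|Jh(y)|$. This is clear under full feedback. Under value-free feedback it holds because $y=x_g$ and $\bar h(x_g)=0$. Adding up along the chain, we obtain
\begin{equation}\label{eq:chain}
|\bar h(z)|\le C\sum_i\Big(\int|Jh|^2d\pi_i\Big)^{1/2}.
\end{equation}

\paragraph{Step 4: Weighting the levels} For a constant $\Lambda$, put
\[
S=\sum_i\sqrt{\lambda_i},\qquad\mu_\delta=\frac{\Lambda S}{\delta^2}\sum_i\frac{\pi_i}{\sqrt{\lambda_i}} .
\]
By (\ref{eq:chain}) and the Cauchy--Schwarz inequality, $|\bar h(z)|^2\le C\delta^2\Lambda^{-1}\int|Jh|^2d\mu_\delta$ at every node. For $\Lambda$ large enough, (\ref{eq:nodes}) now gives (\ref{eq:goal}). By (\ref{eq:ci}),
\[
\int(\Delta_g+\delta)\,d\mu_\delta\lesssim S^2/\delta^2 .
\]
It remains to show that $S^2\lesssim\delta^{1-p}$. We have $S\le\sqrt{\lambda_*}+S_1+S_2$, where
\[
S_1=\sum_{j=j_0}^{j_1}\big(\delta w_j^{2r-d}\big)^{1/2},\qquad S_2=\sum_{j=j_0}^{j_1}\big(w_j^{s+2r-d}\big)^{1/2}.
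\]
Recall that $w_{j_1}\asymp\delta^{1/\nu}$, and that $w_{j_0}\asymp\delta^{1/(s+2r)}$ under full feedback.
\begin{itemize}
\item We have $\lambda_*\asymp\delta^{1-d/(s+2r)}$ under full feedback, and $\lambda_*=\delta$ under value-free feedback.
\item If $d>2r$, the last term dominates $S_1$, and $S_1^2\lesssim\delta^{1-(d-2r)/\nu}$. If $d\le2r$, then $S_1^2\lesssim\delta\log^2(8/\delta)$, while $p>0$.
\item If $d<s+2r$, the first term dominates $S_2$. Then $S_2^2\lesssim\delta^{1-d/(s+2r)}$ under full feedback. Under value-free feedback $S_2^2\lesssim1$, while $p\ge1$.
\item If $d>s+2r$, the last term dominates $S_2$. Since $w_{j_1}^s\le\delta$, we get $S_2^2\lesssim\delta^{1-(d-2r)/\nu}$.
\item If $d=s+2r$, then $S_2^2\lesssim\log^2(8/\delta)$, while $p\ge(d-2r)/\nu=s/\nu>1$.
\end{itemize}
By (\ref{eq:p}), each of these bounds is $O(\delta^{1-p})$. This proves the upper bound.

\subsection{Lower bound}\label{app:lower}

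Fix smooth functions $\psi,\chi:\R^d\to[0,1]$ as follows. The function $\psi$ has compact support in $(-\frac12,\frac12)^d$ and equals $1$ on a neighbourhood of $[-\frac14,\frac14]^d$. The function $\chi$ is supported in $[-\frac14,\frac14]^d$, and $\chi(0)=1$.

Consider the dyadic cubes $Q$ of side $w\le1/2$, with centres $z_Q$. Put $\psi_Q(x)=\psi((x-z_Q)/w)$, and define $\chi_Q$ in the same way. Then
\[
\norm{\psi_Q}\le Cw^{d/2-s}=Cw^{-\nu},\qquad\Big\lVert\sum_Q\chi_Q\Big\rVert\le Cw^{-s}.
\]
For integer Sobolev orders, these bounds follow from scaling and disjointness of supports. The interpolation inequality extends them to fractional orders.

Let $\Pi$ be the union of the cubes $z_Q+[-\frac w4,\frac w4]^d$. Take
\[
g=a\sum_Q\chi_Q,\qquad0\le a\le c_1w^s,
\]
where $c_1\le1$ is small enough that $\norm g\le1$. Every centre maximizes $g$, and $\Delta_g=a$ outside $\Pi$. Let $x_g$ be one of the centres, and let $\mu$ be an $\eps$-certificate for $(g,x_g)$.

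For each of the $w^{-d}-1\ge w^{-d}/2$ other centres,
\[
1=\psi_Q(z_Q)-\psi_Q(x_g)\le\eps\norm{\psi_Q}_\mu .
\]
If $\eps\le c_2w^\nu$ for a small constant $c_2$, this forces $\int|J\psi_Q|^2d\mu\ge1/(2\eps^2)$. Put $\iota=1$ under full feedback and $\iota=0$ under value-free feedback. The function $\sum_Q|J\psi_Q|^2$ equals $\iota$ on $\Pi$, and it is at most $Cw^{-2r}$ elsewhere. Summing over the cubes gives
\begin{equation}\label{eq:peaks}
\frac{w^{-d}}{4\eps^2}\le\iota\,\mu(\Pi)+Cw^{-2r}\mu(\cX\setminus\Pi).
\end{equation}
The cost of $\mu$ is at least $\eps\mu(\cX)+a\mu(\cX\setminus\Pi)$. For small $\eps$, each of the following choices can be made with $\eps\le c_2w^\nu$.
\begin{itemize}
\item Take $a=0$ and $w\asymp\eps^{1/\nu}$. The cost is $\gtrsim w^{2r-d}/\eps\asymp\eps^{-1-(d-2r)/\nu}$.
\item Take $a=c_1w^s$ and $w\asymp\eps^{1/(s+2r)}$. Then $a\asymp\eps w^{-2r}$, so the cost is at least a constant times $\eps$ times the right side of (\ref{eq:peaks}). It is thus $\gtrsim w^{-d}/\eps\asymp\eps^{-1-d/(s+2r)}$.
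\item If $\iota=0$, take $a=c_1w^s$ and $w=1/2$. The cost is $\gtrsim\eps^{-2}$.
\end{itemize}
Together, these give $\cC(\eps)\gtrsim\eps^{-1-p}$. \qed

\section{Regret for Mat\'ern kernels}

\subsection{Minimax rate (Proof of Theorem~\ref{thm:matern})}

Theorem~\ref{thm:regret}(a) and Lemma~\ref{lem:matern} give $R(T)\lesssim T2^{-M}+L2^{M(1+p)}$ for D-KB. Choose $2^{-M}\asymp(L/T)^{1/(2+p)}$, and recall that $L\asymp\log T$. This gives the upper bound.

For the lower bound, take $\eps=c\,T^{-1/(2+p)}$. If $c$ is small enough, Lemma~\ref{lem:matern} gives $\cC(\eps)>2T\eps/\sigma^2$, and Theorem~\ref{thm:regret}(b) applies. \qed

\subsection{Abandoning suboptimal points (Proof of Theorem~\ref{thm:ucb})}

Let $w$ be the largest dyadic side length with $w\le1/2$ and $w^{d+2d/q}\le1/T$. Put $\eps=c_3B^{-1/2}w^{d/q}$ for a small constant $c_3\le c_2$. Then $\eps\asymp B^{-1/2}T^{-1/(2+q)}$. Also $\eps\le c_2w^\nu$, because $d/q>\nu$.

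Suppose that $R(T)\le T\eps/20$. Take $g$ as in Section~\ref{app:lower}, with $a=c_1w^s$. By Lemma~\ref{lem:occ}, the design $\mu_0/\sigma^2$ satisfies (\ref{eq:peaks}). We have $\mu_0(\Pi)\le T\le w^{-d-2d/q}$. The gap of $g/2$ equals $a/2$ outside $\Pi$, so (\ref{eq:count}) gives $\mu_0(\cX\setminus\Pi)\le CBw^{-s(2+d/\nu)}$.

By the definition of $q$, we have $2r+s(2+d/\nu)=d+2d/q$. Hence (\ref{eq:peaks}) implies
\[
w^{-d}\le C\eps^2B\,w^{-d-2d/q}=Cc_3^2\,w^{-d}.
\]
This is false for small enough $c_3$. Therefore $R(T)>T\eps/20$. \qed

\section{The squared exponential kernel (Proof of Theorem~\ref{thm:se})}

\paragraph{Upper bound on the cost} Truncate the series (\ref{eq:se}) at total degree $m$. By the Cauchy--Schwarz inequality and the multinomial theorem, the error on $\cX$ is at most $\tau_m\norm h$, where
\[
\tau_m^2=\sum_{j>m}\frac{(d/l^2)^j}{j!} .
\]
The truncations lie in a space of dimension $D_m\le(m+1)^d$. Let $m$ be the least integer with $(1+\sqrt{D_m})\tau_m\le\eps/8$. By Stirling's formula, $m\lesssim N(1/\eps)$ for small $\eps$. For the remaining $\eps\le1$, the degree $m$ is bounded.

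By the theorem of \citet{kw}, each level set $Z_\delta$ carries a probability measure $\pi$ such that $\max_{Z_\delta}P^2\le D_m\int P^2d\pi$ for every $P$ in that space. For $\delta\ge\eps$, put $\mu_\delta=64D_m\delta^{-2}\pi$. Then
\[
\max_{Z_\delta}|h|\le\Big(D_m\int h^2d\pi\Big)^{1/2}+(1+\sqrt{D_m})\tau_m\norm h\le\frac\delta4\norm h_{\mu_\delta}.
\]
Also $\int(\Delta_g+\delta)\,d\mu_\delta\le128D_m/\delta$. Lemma~\ref{lem:levels} now gives $\cC(\eps)\le256D_m/\eps$.

\paragraph{Lower bound on the cost} For an integer $m\ge2$, let $Y=\{1/m,2/m,\dots,1\}^d$ and
\[
U(x)=\sum_{j=1}^d\prod_{i=1}^m(x_j-i/m)^2 .
\]
In each coordinate, all grid values except a nearest one are at distance at least $1/(2m)$. Hence $U(x)\ge(2m)^{-2m}\,\mathrm{dist}(x,Y)^2$, and $U$ vanishes on $Y$.

For $z\in Y$, let $\ell_z$ be the tensor-product Lagrange polynomial that equals $1$ at $z$ and $0$ on the rest of $Y$. Define
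\[
\theta(t)=\frac{\int_0^tu^r(1-u)^rdu}{\int_0^1u^r(1-u)^rdu},\qquad h_z=E\cdot(\theta\circ\ell_z),\qquad g=-\frac{EU}{\norm{EU}} .
\]
The polynomial $\theta$ fixes $0$ and $1$, and its derivatives of orders $1,\dots,r$ vanish at both points. So $Jh_z(z)=JE(z)$, and $Jh_z=0$ on $Y\setminus\{z\}$.

The polynomials $U$ and $\theta\circ\ell_z$ have degree at most $Cm$, and the absolute values of their coefficients sum to at most $m^{Cm}$. By (\ref{eq:se}), $\norm{EU}$ and $\norm{h_z}$ are at most $m^{Cm}$. The same bound holds on $\cX$ for the derivatives of $h_z$ up to order $r+1$. The maximizers of $g$ are the points of $Y$, and $\Delta_g(x)\ge m^{-Cm}\,\mathrm{dist}(x,Y)^2$. Comparing $x$ with its nearest point of $Y$, we find a constant $C_1$ such that
\[
\norm{h_z}\le m^{C_1m},\qquad\sum_{z\in Y}|Jh_z(x)|^2\le C_1+m^{C_1m}\Delta_g(x)\quad\text{for all }x\in\cX .
\]

Take $m=\lfloor cN(1/\eps)\rfloor$, with $c$ so small that $m^{C_1m}\le\eps^{-1/2}$. Then $\sum_z|Jh_z|^2\le C(\Delta_g+\eps)/\eps$. Let $\mu$ be an $\eps$-certificate for $(g,x_g)$. For each $z\in Y\setminus\{x_g\}$,
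\[
E(z)^2=|h_z(z)-h_z(x_g)|^2\le\eps^2\norm{h_z}_\mu^2\le\eps+\eps^2\int|Jh_z|^2d\mu .
\]
The left side is bounded below by a positive constant. For small $\eps$, summing over $z$ gives $m^d-1\le C\eps\int(\Delta_g+\eps)\,d\mu$. Thus $\cC(\eps)\gtrsim N(1/\eps)^d/\eps$.

\paragraph{Regret} Apply Theorem~\ref{thm:regret}(a) with $2^{-M}\asymp\sqrt{L\,N(T)^d/T}$, and Theorem~\ref{thm:regret}(b) with $\eps=c\sqrt{N(T)^d/T}$ for a small constant $c$. For large $T$, both $N(2^M)$ and $N(1/\eps)$ are within absolute constant factors of $N(T)$. This gives the two stated bounds. \qed

\end{document}
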